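# A Tight Time–Approximation Trade-off for Minimal-Cost Intervention under Randomized CNF-SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast discrimination can be removed from a causal model by deleting edges. In the **Minimal-Cost Intervention** problem of Chen, Chen, Dong and Huang, the deleted edges must block all directed paths from the proxies to the target, while every essential variable stays dependent on the target. Suppose that costs are positive integers and that a solution of cost at most $k$ exists. For a fixed rational $\alpha\ge1$, let

$$c(\alpha)=\frac{4^{\alpha}\,\alpha^{\alpha}(\alpha-1)^{\alpha-1}}{(2\alpha-1)^{2\alpha-1}},\qquad 0^0=1 .$$

First, we give a randomized algorithm that finds a solution of cost at most $\alpha k$ in time $c(\alpha)^k$ times a polynomial. Next, we prove our main result, a matching lower bound. A smaller base for any single $\alpha$ would give a randomized $(2-\varepsilon)^n|F|^{O(1)}$ algorithm for satisfiability of CNF formulas $F$ with $n$ variables and unrestricted clause width. Unless such an algorithm exists, the best base is $4$ for exact solution, is $64/27$ for ratio two, and exceeds $2$ for every constant ratio. The hard instances have unit costs, two proxies and an unbounded number of essential variables.

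## 1 Introduction

A causal graph shows the routes along which a protected attribute, or a proxy for it, can influence a decision [2]. In [1], these routes are closed by deleting edges of least total cost, subject to keeping the decision dependent on some essential variables. That work proves the problem NP-complete, encodes it in W-MAXSAT, and proposes a polynomial-time heuristic with no bound on its cost.

In this work, we study how far both the exact and the approximate approach can be improved. We take positive integer costs and measure time in terms of the budget $k$. For each constant ratio $\alpha$, we seek the least $\beta$ such that ratio $\alpha$ is attainable in time $\beta^k$ times a polynomial. Under the randomized CNF-SETH (Definition 1), the answer is $c(\alpha)$. This function decreases strictly from $4$ towards $2$.

| ratio $\alpha$ | 1 | 1.1 | 1.5 | 2 | 3 | $\to\infty$ |
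|---|---|---|---|---|---|---|
| base $c(\alpha)$ | 4 | 3.257 | 2.598 | 2.370 | 2.212 | $\to2$ |

Table 1: The trade-off between ratio and running time.

The lower bound uses a particular feature of [1]: an essential variable only needs a *common ancestor* with the target. A childless essential variable can therefore require that one of many nodes remain an ancestor of the target, without changing the cost of any cut.

We begin with earlier work and a description of feasible interventions. We then give the algorithm (Theorem 1) and the lower bound (Theorem 2). Appendix A contains the full reduction.

## 2 Background

### 2.1 Cuts that Preserve Connectivity

[3] studies minimum cuts that keep a given pair of nodes connected, and [4] gives a polynomial-time $O(\sqrt n)$-approximation for the directed three-terminal case. [5] gives algorithms parameterized by the cut size for undirected variants.

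The closest tool to ours is the *important separator* of [6]. There are at most $4^k$ important separators of size at most $k$, and the branching rule of [7] lists them. Binary trees show that this count is tight up to a polynomial factor [8, Chapter 8]. Together with Lemma 1 below, the enumeration solves our problem exactly with base $4$.

A count of separators does not bound the running time of other algorithms. We know of no published lower bound that matches the base $4$ for this problem or its connectivity-preserving relatives.

### 2.2 Time versus Approximation

[9] shows that randomized branching can trade solution quality for speed, because a wrong branch may only make the solution larger. Our algorithm applies this idea to the rule of [7]. [10] determines optimal trade-offs for monotone subset problems, with lower bounds in a model where feasibility is hidden behind an oracle. For explicit inputs, [11] gives tight conditional bounds for approximating Dominating Set, where the optimal exponent is the same for all constant ratios. In our setting the input is explicit and the exponent changes with the ratio.

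**Definition 1** (Randomized CNF-SETH). *There is no $\varepsilon>0$ for which a bounded-error algorithm decides satisfiability of every CNF formula $F$ on $n$ variables in time $(2-\varepsilon)^n|F|^{O(1)}$.*

This is the bounded-error form of a hypothesis from [12]. Clause width is unrestricted. The refutations of ETH and fixed-width SETH announced in 2026 leave the unrestricted hypothesis open [13, 14]. Theorem 2 itself is an unconditional reduction, and transfers any exponential lower bound for CNF-SAT.

The reduction borrows several ideas: width reduction [15], random binning [16], multilevel coding [17], the spreading of symbols over many blocks [18], list recovery of tensor codes [19, 20], and expander codes [21]. Soundness against short lists of values is also the theme of [22].

## 3 Approximate Intervention on Causal Models

### 3.1 Problem Statement

An instance consists of:

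- a DAG $\mathcal G$ on a node set $V$, with positive integer edge costs $\varphi$;
- a target $T$;
- a set $\mathbf P\not\ni T$ of proxies;
- a set $\mathbf U$ of essential variables.

Every node counts as its own ancestor. Following [1, Theorem 1 and Corollary 1], an edge set $\mathbf Z$ is *feasible* if, in $\mathcal G-\mathbf Z$, no proxy is an ancestor of $T$ and every $U\in\mathbf U$ has a common ancestor with $T$.

**Definition 2** ($\alpha$-approximation). *An $\alpha$-approximation receives an instance and an integer $k$. If some feasible set costs at most $k$, then with probability at least $2/3$ it returns a feasible set of cost at most $\alpha k$.*

Throughout, $\alpha\ge 1$ is a fixed rational number and $\log$ has base two.

### 3.2 Dependency through Rooted Sets

Let $\partial(A)$ be the total cost of the edges entering $A$ from outside. Call $A\subseteq V\setminus\mathbf P$ *rooted* if it contains $T$ and each of its nodes has a directed path to $T$ inside $A$. Call a rooted set *sufficient* if it contains a $\mathcal G$-ancestor of every essential variable.

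For $T\in A\subseteq V\setminus\mathbf P$, let $A^\circ$ be the set of nodes that reach $T$ inside $A$. Let $\mathbf Z(A)$ be the set of edges entering $A^\circ$.

**Lemma 1.** *If $\mathbf Z$ is feasible, some sufficient set $A^*$ has $\partial(A^*)\le\varphi(\mathbf Z)$. Conversely, $\mathbf Z(A)$ costs at most $\partial(A)$, and it is feasible whenever $A$ contains a sufficient set.*

*Proof.* For the first claim, take the ancestors of $T$ in $\mathcal G-\mathbf Z$. All edges entering this set belong to $\mathbf Z$.

An edge entering $A^\circ$ starts outside $A$, which gives the cost bound. After $\mathbf Z(A)$ is deleted, the ancestors of $T$ are exactly $A^\circ$. If $A$ contains a sufficient set, so does $A^\circ$. Each $U\in\mathbf U$ is then the end of a path starting in $A^\circ$. The part of this path from its last node in $A^\circ$ onwards survives the deletion. □

## 4 Randomized Minimum Cuts for $\beta=c(\alpha)$

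**Theorem 1.** *Minimal-Cost Intervention with positive integer costs has an $\alpha$-approximation running in time $c(\alpha)^k|\mathcal G|^{O(1)}$.*

*Proof.* Put $K=\lfloor\alpha k\rfloor$ and cap all costs at $K+1$. The procedure below lowers some costs as it runs. With respect to the current costs, define

$$f(X)=\min\{\partial(A):X\subseteq A\subseteq V\setminus\mathbf P\},$$

with $f(X)=\infty$ if $X$ meets $\mathbf P$. This function is monotone and submodular. When $f(X)$ is finite, there is a largest minimizer $\mathrm{cl}(X)$, computable by maximum flow.

Start with $A=\mathrm{cl}(\{T\})$ and $t=0$. While $t+f(A)\le K$, do the following.

1. If $\mathbf Z(A)$, computed in the original graph, is feasible, return it. Otherwise, stop if $f(A)=0$.
2. Choose an edge of positive current cost entering $A$. Let $v$ be its tail and put $\Delta=f(A\cup\{v\})-f(A)$.
3. With probability $2^{-\Delta}$, *absorb*: replace $A$ by $\mathrm{cl}(A\cup\{v\})$. Otherwise *pay*: lower the edge's cost by one and increase $t$ by one.

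Paying lowers $f(A)$ by one and preserves $A=\mathrm{cl}(A)$. Thus $\Delta\ge1$ always holds. Each round increases $2t+f(A)$, so there are at most $2K+1$ rounds. A returned set has original cost at most $t+f(A)\le K$.

Fix a sufficient $A^*$ with $\partial(A^*)\le k$. Call a state *alive* if no edge with both ends in $A^*$ has been lowered. Define

$$\kappa=f(A\cup A^*),\qquad x=\kappa-f(A),\qquad s=K-t-\kappa .$$

Let $p(\kappa,s)$ be the probability that a simple symmetric random walk from $\kappa$ reaches $0$ using at most $s$ upward steps. It is zero for $s<0$, nonincreasing in $\kappa$, and nondecreasing in $s$.

We claim that from an alive state the procedure returns a solution with probability at least $2^{-x}p(\kappa,s)$. We use downward induction on $2t+f(A)$.

The claim is trivial if $s<0$, so assume $s\ge0$. The loop condition then holds. If $x=0$, then $A^*\subseteq\mathrm{cl}(A)=A$ and step 1 succeeds. Otherwise $A^*\not\subseteq A$, so an edge with both ends in $A^*$ enters $A$. Hence $\kappa\ge f(A)\ge1$, and we may assume that step 2 is reached.

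If $v\in\mathbf P$, the procedure pays. The state stays alive with parameters $(\kappa-1,x,s)$, and monotonicity of $p$ gives the claim.

If $v\notin\mathbf P$, put $\Delta'=f(A\cup A^*\cup\{v\})-\kappa$. Submodularity gives $0\le\Delta'\le\Delta$. It also gives $f(\mathrm{cl}(A\cup\{v\})\cup A^*)=\kappa+\Delta'$. Absorbing therefore leads to parameters $(\kappa+\Delta',\,x+\Delta'-\Delta,\,s-\Delta')$ and contributes at least

$$2^{-x}\,2^{-\Delta'}p(\kappa+\Delta',s-\Delta').$$

This suffices if $\Delta'=0$. If $\Delta'\ge1$, then $v\notin\mathrm{cl}(A\cup A^*)$. Paying keeps the state alive and leads to $(\kappa-1,x,s)$. It contributes at least $2^{-x}(1-2^{-\Delta'})p(\kappa-1,s)$. Finally,

$$p(\kappa,s)\le2^{-\Delta'}p(\kappa+\Delta',s-\Delta')+(1-2^{-\Delta'})p(\kappa-1,s).$$

Indeed, either the first $\Delta'$ steps of the walk go up, or its first downward step follows $i<\Delta'$ upward steps. In the second case the remaining probability is $p(\kappa+i-1,s-i)\le p(\kappa-1,s)$. This proves the claim.

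Initially $x\le\kappa\le k$ and $s\ge K-k$. A walk from $k$ succeeds if exactly $K$ of its first $2K-k$ steps go down. One run therefore succeeds with probability at least

$$2^{-k}p(k,K-k)\ge 4^{-K}\binom{2K-k}{K}\ge c(\alpha)^{-k}(k+1)^{-O(1)},$$

by Stirling's formula. Independent repetitions complete the proof. □

## 5 Hardness for $\beta<c(\alpha)$

**Theorem 2.** *Let $\beta>1$. Suppose that instances with unit costs and two proxies have an $\alpha$-approximation running in time $\beta^k|\mathcal G|^{O(1)}$. Then, for every $\varepsilon>0$, CNF-SAT has a bounded-error algorithm running in time*

$$2^{\left(\frac{\log\beta}{\log c(\alpha)}+\varepsilon\right)n}\,|F|^{O(1)} .$$

**Corollary 1.** *Under the randomized CNF-SETH, $c(\alpha)$ is the optimal base for every fixed rational $\alpha\ge1$. In particular, no exact solver runs in time $(4-\varepsilon)^k|\mathcal G|^{O(1)}$, and no constant ratio is attainable in time $2^k|\mathcal G|^{O(1)}$.*

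The proof follows the chain

$$\textbf{CNF-SAT}\ \le\ \textbf{NARROW-SAT}\ \le\ \textbf{FOREST-ESCAPE}\ \le\ \textbf{MIN-COST INTERVENTION}.$$

The middle reduction is randomized and has an arbitrarily small exponential overhead.

Let $\mathcal T$ be the set of binary strings of length less than $b$. A *subtree* is a prefix-closed, possibly empty, set $\sigma\subseteq\mathcal T$. Its *cost* is $|\sigma|+1$. A *forest* assigns a subtree to each of $r$ *sites*, and its cost is the sum of their costs. The intermediate problems are as follows.

**NARROW-SAT**: CNF-SAT with at most $\zeta n$ literals per clause, for a small fixed $\zeta>0$.

**FOREST-ESCAPE**: given forbidden *patterns* $(Q,(\sigma_i)_{i\in Q})$, where $Q\subseteq[r]$ and each $\sigma_i$ is a subtree, find a cheapest forest that escapes them all. A forest $\tau$ *escapes* a pattern if $\tau_i\not\subseteq\sigma_i$ for some $i\in Q$.

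We must store almost $\log c(\alpha)$ Boolean variables per unit of cost. Giving each site its own variables does not work, because an approximate solution may spend all its extra budget on some of the sites and hide their contents.

We instead describe a subtree by a sequence of marked nodes, and distribute these marks among many independently formed groups of sites. However the budget is spent, almost every group sees roughly the average cost or less. A hash then leaves few possibilities for the marks of that group. Further checks of negligible total length combine these possibilities into a constant number of assignments. If the formula is unsatisfiable, one small pattern refutes all of them.

The complete proof is in Appendix A.

## 6 Conclusion

Under the randomized CNF-SETH, we determined the best exponential dependence on an integer budget for every constant approximation ratio. The lower bound applies to all algorithms, including solvers based on W-MAXSAT.

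Our instances use up to $2^{\delta k}$ essential variables, for an arbitrarily small fixed $\delta>0$. We have not determined the best base for a single essential variable. We also leave open whether Theorem 1 can be derandomized for $\alpha>1$.

## A Appendix: Proof of Theorem 2

The function $c$ is continuous, and an exact algorithm achieves every ratio above one. We may therefore assume $\alpha>1$. Write $c=c(\alpha)$, and put

$$a=\alpha(b+1),\qquad k=(b+1)r .$$

We choose a large constant $b$, then constants $D,g,\gamma,\zeta$ in this order, and finally let $n$ and $r$ grow. Terms $o(b)$ refer to $b\to\infty$ and do not depend on the later choices.

A preorder traversal gives each subtree $\sigma$ a prefix-free description of $2|\sigma|+1$ bits. Hence, on a given set of sites, at most $4^x$ forests have cost at most $x$. We also use the following fact.

**Lemma 2.** *Consider at most $2^A$ subsets of a finite set, each of size at most $2^{m-e}$, where $e>0$. Let $h$ be a uniformly random function into $\{0,1\}^m$. The probability that one of the subsets has more than $B$ elements with a common value of $h$ is at most $2^{A+m-eB}$.*

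*Proof.* For a fixed subset and value, the probability is at most $(2^{m-e}2^{-m})^{B+1}$. Take a union bound. □

### A.1 Counting Marked Subtrees

A sequence of nodes of $\mathcal T$, called *marks*, is *admissible* if its prefix closure has at most $b$ nodes. Marks may repeat. Let $N(j)$ be the number of admissible sequences of length $j$.

**Lemma 3.** *For large $b$, some $j=O(b)$ satisfies $N(j)\ge a^jc^b\,b^{-O(1)}$.*

*Proof.* Choose $\theta>0$ with $\tanh\theta=1/(2\alpha-1)$, and put $z=\cosh^2\theta$. A sequence has closure $\tau$ exactly when it lies in $\tau$ and contains all leaves of $\tau$. Therefore

$$\sum_jN(j)\frac{(\ln z)^j}{j!}\ \ge\ Z_b:=\sum_{|\tau|=b}(z-1)^{\mathrm{leaves}(\tau)}z^{\,b-\mathrm{leaves}(\tau)} .$$

Every $b$-node subtree of the infinite binary tree fits in $\mathcal T$. The generating function of the numbers $Z_b$ satisfies $Z(x)=x\,(z(1+Z(x))^2-1)$. Lagrange inversion gives

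$$Z_b=\frac1b\,[t^{-1}]\left(\frac{z-1}{t}+2z+zt\right)^b .$$

Substituting $t=u\tanh\theta$ turns the bracket into

$$2e^\theta\cosh\theta\,\bigl(\rho u^{-1}+(1-2\rho)+\rho u\bigr),\qquad \rho=\frac{\sinh\theta}{2e^\theta}\in(0,\tfrac14).$$

The last factor describes one step of a symmetric lazy walk. By the local limit theorem, this walk is at $-1$ after $b$ steps with probability $\Theta(b^{-1/2})$. Hence $Z_b=\Theta(b^{-3/2})(2e^\theta\cosh\theta)^b$.

Since $\sum_ja^j(\ln z)^j/j!=z^a$, some $j$ has

$$\frac{N(j)}{a^j}\ge\frac{Z_b}{z^a}=\Theta(b^{-3/2})\left(\frac{2e^\theta}{\cosh^{2\alpha-1}\theta}\right)^b=\Theta(b^{-3/2})\,c^b .$$

The last equality uses $e^{2\theta}=\alpha/(\alpha-1)$ and $\cosh\theta=(2\alpha-1)/(2\sqrt{\alpha(\alpha-1)})$. For large $b$ we get $a^j\le N(j)\le4^{b+1}b^j$. Thus $\alpha^j\le4^{b+1}$ and $j=O(b)$. □

Put

$$s=\lceil\sqrt b\,\rceil,\qquad \mu=s(\log a+2b^{-1/8}).$$

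Round $j$ up to a multiple of $s$, which does not decrease $N(j)$. Split a uniformly random admissible sequence of this length into *layers* $Y_1,Y_2,\dots$ of $s$ marks each. Let $H_l=H(Y_l\mid Y_1,\dots,Y_{l-1})$, where $H$ is Shannon entropy. Lemma 3 gives $\sum_l(H_l-\mu)\ge b\log c-o(b)$.

The layers are exchangeable, so $H_l$ is nonincreasing in $l$. Keep the initial layers with $H_l\ge\mu+1$, and let $L$ be their number. There are only $O(\sqrt b)$ layers in all, so

$$1\le L=O(\sqrt b),\qquad \sum_{l\le L}(H_l-\mu)\ge b\log c-o(b). \tag{1}$$

Let $\Omega$ be the set of admissible sequences of length $sL$. We call its elements *symbols*. Identify $\Omega$ with a subset of $\mathbb F_2^\omega$, where $\omega=\lceil\log|\Omega|\rceil=O(b\log b)$.

### A.2 Storing an Assignment

Call a $D$-tuple of subtrees with costs $a_1,\dots,a_D$ *good* if

$$\prod_i\frac{a_i}{a}\le2^{Db^{-1/8}}\qquad\text{and}\qquad\sum_ia_i\le baD. \tag{2}$$

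Put $m=\lceil D\mu\rceil$ and $m_l=\lfloor DH_l\rfloor\ge m$. Take $D$ independent copies of $(Y_1,\dots,Y_L)$, and let $X_l$ be the tuple of their $l$-th layers.

**Lemma 4.** *For large $b$ and sufficiently large $D\ge L$, there are functions $h_l:(\mathcal T^s)^D\to\{0,1\}^{m_l}$, for $l\le L$, with these properties.*

1. *For every good tuple $(\sigma_i)$, at most $b^3$ elements of $\prod_i\sigma_i^s$ share any given first $m$ bits of $h_l$.*
2. *$H(h_l(X_l)\mid X_1,\dots,X_{l-1})\ge m_l-D/L$.*

*Proof.* Choose $h_l$ uniformly. There are at most $4^{baD}$ good tuples. Each product has at most $2^{D\mu-Dsb^{-1/8}}\le2^{m-D}$ elements. By Lemma 2, property 1 fails with probability at most $2^{2baD+m-Db^3}\le1/4$.

Let $\iota$ be minus the logarithm of the conditional probability of $X_l$ given the earlier layers. Fix all the $X$'s. Averaged over $h_l$, the conditional probability of the value $h_l(X_l)$ is at most $2^{-\iota}+2^{-m_l}$. By Jensen's inequality, the entropy in property 2 has expectation at least

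$$\mathbb E\bigl[-\log(2^{-\iota}+2^{-m_l})\bigr]\ge\mathbb E\min(\iota,m_l)-1\ge m_l-1-\mathbb E|\iota-DH_l| .$$

The variable $\iota$ is a sum of $D$ independent terms with mean $H_l$ and a variance that does not depend on $D$. So the shortfall of the entropy from $m_l$, which is nonnegative, has expectation $O_b(\sqrt D)\le D/(2L)$. By Markov's inequality, property 2 fails with probability at most $1/2$. □

These functions have constant size, and we fix them. Let $r$ be a multiple of $D$. For each layer independently, cut a uniformly random ordering of the sites into *packets* of $D$ sites.

Given $y\in\Omega^r$, apply $h_l$ to the $l$-th layers of the symbols in each packet of layer $l$. The first $m$ output bits are the packet's *check bits*, and the others are its *data bits*. Write $\Phi(y)=(\mathrm{chk}(y),\mathrm{dat}(y))$ for all these outputs. By (1), there are $\nu r$ data bits, where

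$$b\log c-o(b)\le\nu\le\omega. \tag{3}$$

**Lemma 5.** *For every choice of packets, the image of $\Phi$ contains at least a $2^{-r}$ fraction of all strings of its output length.*

*Proof.* Draw the symbols independently from the law of $(Y_1,\dots,Y_L)$. Apply the entropy chain rule to $\Phi(y)$, layer by layer. Conditioning on all earlier layers of $y$, instead of their hashes, can only lower each term. Under this conditioning the packets of the current layer are independent. By Lemma 4, $H(\Phi(y))$ falls short of the output length by at most $L(r/D)(D/L)=r$. The image has at least $2^{H(\Phi(y))}$ elements. □

**Lemma 6.** *With probability at least $0.99$, the packets have the following property. For every forest $\sigma$ of cost at most $\alpha k$ and all prescribed check bits, there are nonempty lists $S_i\subseteq\Omega$ with*

$$\sum_i\log|S_i|\le b^{0.9}r .$$

*Moreover, suppose symbols are given on all packets containing site $i$, with their marks in $\sigma$ and the prescribed check bits on these packets. Then the symbol at $i$ belongs to $S_i$.*

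*Proof.* Fix positive integers $a_1,\dots,a_r$ with sum at most $ar=\alpha k$. Fix $\lceil b^{1/4}r/D\rceil$ packet positions. Within each layer, these positions hold a uniformly random set of sites of a given size. Maclaurin's inequality shows that the product of $a_i/a$ over such a set has expectation at most one.

The layers are independent. By Markov's inequality, the probability that all chosen packets violate the first condition of (2) is at most $2^{-b^{1/8}r}$. There are at most $(ea)^r$ cost vectors and $2^{Lr/D}\le2^r$ sets of positions. So with probability at least $0.99$, every cost vector has at most $b^{1/4}r/D$ packets violating the first condition. Assume this event.

Now fix $\sigma$, with costs $a_i$. In each layer, at most $r/(bD)$ packets violate the second condition. Thus at most $2b^{1/4}r/D$ packets are not good.

Let $S_i$ contain every symbol that can occur at $i$ under the conditions of the lemma, or one arbitrary symbol if none can. A good packet leaves at most $b^3$ choices for the corresponding layer of this symbol. Any other packet leaves at most $a_i^s$ choices.

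All but $3b^{-1/8}r$ sites have $a_i\le ba$ and lie in at most $b^{3/8}$ packets that are not good. For these sites,

$$\log|S_i|\le3L\log b+s\,b^{3/8}\log(ba)=O(b^{7/8}\log b).$$

The remaining sites have $\log|S_i|\le\omega$. The total is $O(b^{7/8}\log b)\,r\le b^{0.9}r$. □

### A.3 Recovering Erased Sites

Some sites will remain undetermined. The next lemma recovers them from one small common set of sites and a bounded number of further sites each. The allowed number of erasures does not depend on $\gamma$, which lets us choose $\gamma$ late.

A *parity check* is a subset of $[r]$. Its *value* on $y\in(\mathbb F_2^\omega)^r$ is the sum of the corresponding entries.

**Lemma 7.** *There is an absolute constant $C$ such that, for all $\xi,\gamma\in(0,1)$, some $\Lambda$ has the following property. For large $r$, we can sample at most $2\xi r$ parity checks in polynomial time so that the statement below holds with probability at least $0.98$.*

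*For every $E\subseteq[r]$ with $|E|\le\xi^2r/C$, there are sets $R_0,R_1,\dots,R_r\subseteq[r]\setminus E$, with $|R_0|\le\gamma r$ and $|R_i|\le\Lambda$ for $i\ge1$, such that the check values and the entries on $R_0\cup R_i$ determine the entry at $i$.*

*Proof.* We analyze a system of degree $d\ge10$ and then use it twice.

*Expansion.* Take $d$ groups of $\lfloor\xi r/d\rfloor$ checks. Every site joins one random check from each group. Let $\Gamma(X)$ be the set of checks meeting $X$. If $|X|=t$ and $|\Gamma(X)|<(d-2)t$, then at least $2t$ of the $dt$ choices made by $X$ repeat an earlier choice. The probability that such an $X$ exists is at most

$$\binom rt2^{dt}\left(\frac{2dt}{\xi r}\right)^{2t}\le\left(\frac{4e\,2^dd^2\,t}{\xi^2r}\right)^t .$$

Hence, for a suitable constant $C_d$, with probability at least $0.99$ all sets of size at most $4\xi^2r/C_d$ satisfy

$$|\Gamma(X)|\ge(d-2)|X|. \tag{4}$$

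*Weighted recovery.* Assume (4). Let $|E|\le\xi^2r/C_d$, and give the sites nonnegative weights $w$. We claim that each $v\in E$ is determined by the check values and the entries on a set $R'_v\subseteq[r]\setminus E$, with

$$\sum_{v\in E}w(R'_v)\le\frac{2\,w([r])}{d-8}. \tag{5}$$

We may assume $E\ne\emptyset$. Start with $X=E$, and repeatedly add a site having at least three checks in $\Gamma(X)$. Each addition creates at most $d-3$ new neighbors. After $2|E|+1$ additions we would have $|X|\le4|E|$ and a violation of (4). So the process stops with $|X|\le3|E|$.

By (4), each nonempty $X'\subseteq X$ has at least $(d-4)|X'|$ checks that meet it exactly once. Some member of $X'$ lies in $d-4$ of them. Removing such members one at a time orders $X$ so that each site *owns* $d-4$ checks whose other members are earlier or outside $X$. No check has two owners.

For $u\notin X$, put $R'_u=\{u\}$ and $W(u)=w(u)$. For each $v\in X$ in order, choose the owned check that minimizes the sum of $W$ over its other members. Let $W(v)$ be that sum, and let $R'_v$ be the union of their sets. Then $R'_v$ determines the entry at $v$, and $w(R'_v)\le W(v)$.

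A site outside $X$ lies in at most two owned checks. A site in $X$ lies in at most four checks that it does not own. Summing over all owned checks gives

$$(d-4)\sum_{v\in X}W(v)\le2w([r])+4\sum_{v\in X}W(v),$$

which proves (5).

*Two systems.* Take $C=C_{10}$ and apply a system of degree $10$ with unit weights. Let $R_i=R'_i$ for $i\in E$, and $R_i=\{i\}$ otherwise. Then $\sum_i|R_i|\le2r$.

Take a second system whose degree satisfies $4/(d-8)\le\gamma$, and put $\Lambda=2C_d/\xi^2$. The set $E_2=\{i:|R_i|>\Lambda\}$ has size at most $\xi^2r/C_d$. Apply (5) to $E_2$ with weights $w(i)=|R_i|$, and call the resulting sets $R''_v$. Let

$$R_0=\bigcup_{v\in E_2}\ \bigcup_{u\in R''_v}R_u .$$

This set avoids $E$, has size at most $4r/(d-8)\le\gamma r$, and determines all entries in $E_2$. Finally, replace $R_i$ by $\emptyset$ for $i\in E_2$. □

### A.4 From NARROW-SAT to FOREST-ESCAPE

Choose the remaining constants as follows:

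$$B=|\Omega|+b+10,\qquad q=bB^2,\qquad g=\max\{\omega,\ 4\cdot2^bLDq\},$$

$$\xi=(\log b)^{-2},\qquad \gamma=\frac{2^{-b}}{4LDg}.$$

Let $\Lambda$ be given by Lemma 7. Choose $\zeta>0$ with

$$(LDg\Lambda+1)B^qD\omega\,\zeta\le2^{-b-1}. \tag{6}$$

Let $F$ have $n$ variables and width at most $\zeta n$. Let $r$ be the least multiple of $Dg$ with $\nu r\ge n$. Add unused variables so that the variables correspond to the data bits. By (3), the width is at most $\zeta\omega r$.

**The random structure.** Sample the packets and the parity checks. Arrange the sites in a matrix with $g$ columns and $r/g$ rows. Sample one uniformly random hash function for rows and one for columns. For a line of $t$ sites, the function maps $\Omega^t$ to $\lceil b^{0.95}t\rceil+t$ bits.

Apply Lemma 2 with $A=|\Omega|t$ and $e=t$. With probability at least $1-2^{-8}$, such a function has the following property:

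> (∗) Every product of $t$ subsets of $\Omega$ that has at most $2^{b^{0.95}t}$ elements contains at most $B$ words with any given hash value.

Call the structure *sound* if both functions satisfy (∗) and the conclusions of Lemmas 6 and 7 hold. This has probability at least $0.95$.

**One trial.** Choose a uniformly random shift $z\in\{0,1\}^{\nu r}$. Independently prescribe uniformly random values for all check bits, row hashes, column hashes and parity checks.

A *witness* for a pattern $(Q,(\sigma_i)_{i\in Q})$ is a word $y\in\Omega^Q$ such that:

1. the marks of $y_i$ lie in $\sigma_i$ for each $i\in Q$;
2. each packet, row and column contained in $Q$ has its prescribed check bits or hash value;
3. $y$ extends to a vector in $(\mathbb F_2^\omega)^r$ with the prescribed parity values;
4. the data bits of $y$, shifted by $z$, satisfy every clause whose variables all belong to packets contained in $Q$.

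Forbid every pattern with $|Q|\le2^{-b}r$ that has no witness.

A site has at most $2^{2^b}$ subtrees, so there are at most $4^r$ patterns to examine. Each has at most $2^r$ potential witnesses, and condition 3 is a linear system. The column hash has a table of at most $2^r$ entries because $g\ge\omega$. The construction thus takes time $2^{O(r)}|F|^{O(1)}$, with an absolute constant in the exponent $O(r)$.

**Lemma 8** (Completeness). *If $F$ is satisfiable, then with probability at least $2^{-o(b)r}$ over the trial, a forest of cost at most $k$ escapes all forbidden patterns.*

*Proof.* Let $x$ satisfy $F$, and let $v$ be the prescribed check bits. The pair $(v,x\oplus z)$ is uniform. By Lemma 5, it equals $\Phi(y)$ for some $y\in\Omega^r$ with probability at least $2^{-r}$. Fix such a $y$.

The other prescribed values have at most $(2b^{0.95}+4+2\xi\omega)r=o(b)r$ bits. They agree with $y$ with probability at least $2^{-o(b)r}$.

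In that case, let $\tau_i$ be the prefix closure of the marks of $y_i$. The forest $\tau$ costs at most $(b+1)r=k$. If it fails to escape a pattern, the restriction of $y$ is a witness for that pattern, so the pattern is not forbidden. □

**Lemma 9** (Soundness). *Suppose the structure is sound and $F$ is unsatisfiable. Then, in every trial, each forest $\sigma$ of cost at most $\alpha k$ fails to escape some forbidden pattern.*

*Proof.* We find $Q$ with $|Q|\le2^{-b}r$ such that $(Q,\sigma|_Q)$ has no witness. Take the lists $S_i$ of Lemma 6.

*Step 1: lists for rows and columns.* Call a row or column *light* if the average of $\log|S_i|$ over it is at most $b^{0.95}$. At most a $b^{-0.05}$ fraction of the rows are not light, and likewise for the columns. The *list* of a light line consists of the words with entries in the $S_i$ and the prescribed hash value. By (∗), it has at most $B$ words.

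*Step 2: distinguishing columns.* Let $J$ be the set obtained from $q$ independent uniform draws of a light column. Call a site in a light row and a light column *ambiguous* if two words in its row's list agree on $J$ but differ at this site.

Suppose two words differ on a fraction $p$ of the light columns. The expected fraction of light columns that this pair makes ambiguous is $p(1-p)^q\le1/q$. We can therefore fix $J$ with at most $B^2r/q=r/b$ ambiguous sites.

Let $E$ consist of the ambiguous sites and all sites in lines that are not light. For large $b$,

$$|E|\le3b^{-0.05}r\le\xi^2r/C .$$

Take the sets $R_0,R_1,\dots,R_r$ that Lemma 7 gives for $E$.

*Step 3: a bounded number of assignments.* A *seed* $\pi$ selects one word from the list of each column in $J$. There are at most $B^q$ seeds.

For $i\notin E$, take a word in the list of $i$'s row that agrees with $\pi$ on $J$, and let $\hat y^\pi_i$ be its entry at $i$. This entry does not depend on the word taken, since $i$ is not ambiguous. If no such word exists, use an arbitrary symbol.

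Next define $y^\pi\in\Omega^r$. For each $i$, consider the vectors that have the prescribed parity values and agree with $\hat y^\pi$ on $R_0\cup R_i$. By Lemma 7, they all have the same entry at $i$. Let $y^\pi_i$ be this entry if it exists and lies in $\Omega$, and an arbitrary symbol otherwise.

Since $F$ is unsatisfiable, $\mathrm{dat}(y^\pi)\oplus z$ falsifies some clause $C_\pi$. Let $I$ be the union of the packets holding the variables of these clauses, over all seeds. Then $|I|\le B^qD\zeta\omega r$.

*Step 4: the pattern.* Put $R=R_0\cup\bigcup_{i\in I}R_i$. Let $Q_0$ be the union of the columns in $J$ and the rows meeting $R$. Let $Q$ consist of $I$ and all packets meeting $Q_0$. By the choice of $g$ and $\gamma$, and by (6),

$$|Q|\le LD\left(\frac{qr}{g}+g\bigl(\gamma r+\Lambda|I|\bigr)\right)+|I|\le2^{-b}r .$$

Suppose $y$ is a witness for $(Q,\sigma|_Q)$. Conditions 1 and 2 and Lemma 6 give $y_i\in S_i$ for all $i\in Q_0$. By condition 2, the columns of $y$ in $J$ form a seed $\pi$.

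Since $R$ avoids $E$, each row meeting $R$ is light. The restriction of $y$ to such a row lies in the row's list and agrees with $\pi$ on $J$. Hence $y=\hat y^\pi$ on $R$. Condition 3 now gives $y=y^\pi$ on $I$. The shifted data bits of $y$ therefore falsify $C_\pi$, contrary to condition 4.

So $(Q,\sigma|_Q)$ is forbidden, and $\sigma$ does not escape it. □

### A.5 From FOREST-ESCAPE to MIN-COST INTERVENTION

Build a causal graph with unit costs as follows.

- Create a target $T$ and nodes $(i,x)$ for $i\in[r]$ and $x\in\mathcal T$.
- Add an edge from the root of each site to $T$.
- If $|x|<b-1$, give $(i,x)$ the parents $(i,x0)$ and $(i,x1)$.
- Create two proxies, and make both of them parents of every $(i,x)$ with $|x|=b-1$.
- For each forbidden pattern $(Q,(\sigma_i))$, create a childless essential variable whose parents are the nodes $(i,x)$ with $i\in Q$ and $x\notin\sigma_i$.

This graph is acyclic and has size $4^rr^{O(1)}$.

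**Lemma 10.** *For every $K$, a feasible intervention of cost at most $K$ exists if and only if a forest of cost at most $K$ escapes all forbidden patterns.*

*Proof.* For a forest $\tau$, exactly $\sum_i(|\tau_i|+1)$ edges enter $\{T\}\cup\tau$. Deleting them blocks both proxies. If $\tau$ escapes a pattern, some node of $\tau$ is a parent of the corresponding essential variable and an ancestor of $T$.

Conversely, let $\mathbf Z$ be feasible. The ancestors of $T$ in $\mathcal G-\mathbf Z$ consist of $T$ and a forest $\tau$ of cost at most $|\mathbf Z|$. Consider the essential variable of a pattern $(Q,(\sigma_i))$. Since each $\sigma_i$ is prefix-closed, all its ancestors among the tree nodes have the form $(i,x)$ with $i\in Q$ and $x\notin\sigma_i$. Feasibility places one of them in $\tau$, so $\tau$ escapes the pattern. □

### A.6 Completing the Reduction

Let $F$ be an arbitrary formula with $n$ variables and $M$ clauses. Remove repeated literals and tautologies. Small $n$ is handled by exhaustive search.

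We first apply the branching of [15] with $w=\lfloor\zeta n\rfloor$. While some clause has more than $w$ literals, select $w$ of them. In one branch, shorten the clause to these literals. In the other, set them all to false and simplify. A path has at most $M$ steps of the first kind and $n/w$ of the second. We obtain at most $(M+n+1)^{n/w}=|F|^{O(1)}$ narrow formulas, and $F$ is satisfiable exactly when one of them is. We regard each as a formula on $n$ variables.

Sample the structure of Section A.4 once. For each narrow formula, perform enough independent trials that the event of Lemma 8 is expected at least ten times if the formula is satisfiable. This takes $2^{o(b)r}$ trials. In each trial, build the causal graph and run the assumed $\alpha$-approximation with budget $k$, stopping it at its time bound. Accept if some run returns a set that we verify to be feasible and of cost at most $\alpha k$.

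If $F$ is satisfiable, Lemmas 8 and 10 show that we accept with probability at least $1-e^{-20/3}$. If it is unsatisfiable, Lemmas 9 and 10 show that we reject whenever the structure is sound, which has probability at least $0.95$.

The total time is

$$2^{o(b)r}\cdot2^{O(r)}\cdot\beta^{(b+1)r}\cdot|F|^{O(1)},$$

where the constant in $O(r)$ depends only on the polynomial in the assumed running time. By (3), $r\le n/(b\log c-o(b))+Dg$. The coefficient of $n$ in the base-two exponent is therefore at most

$$\frac{(b+1)\log\beta+o(b)}{b\log c-o(b)} .$$

This tends to $\log\beta/\log c$ as $b\to\infty$. A sufficiently large constant $b$ proves Theorem 2. □
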